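# Efficient Kernel Estimation of a Rate Function: When Is the Event History Ignorable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of the rate function of recurrent events make no use of a subject's history, and their limiting variance is the one found for Poisson data. This paper determines when another estimator can do better. The event process is arbitrary, apart from having no ties, a rate function and a total count with finite variance. Censoring is independent of the subject's record, has no atoms before the end of the study, and leaves a positive fraction of subjects uncensored. We find the exact local asymptotic minimax risk for the kernel-smoothed rate, both at almost every time point and in integrated form. It equals the Poisson variance less an explicit term. This term vanishes exactly when the record of a censored subject gives no single future instant a positive probability of carrying an event. The usual estimator is therefore efficient for every such process with an intensity, but can be arbitrarily inefficient when events are scheduled. We construct estimators that need no model for the process, are never worse to first order, and attain the bound when scheduled times depend smoothly enough on the history. For a bandwidth of order $n^{-\gamma}$ and schedules of Hölder order $\beta$ in $d$ variables, the integrated bound is attained if $\beta>\gamma d$. An example shows that this threshold is sharp in the minimax sense.

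**Keywords:** efficiency bound; event history; independent censoring; kernel estimator; local asymptotic minimaxity; rate function; recurrent events

## 1. Introduction

A subject who leaves a study of recurrent events early has usually supplied a record that helps to predict the events that were missed. In this paper, we ask how much that record is worth for estimating the rate function.

Inference for the cumulative rate without a Poisson assumption was developed by Lawless & Nadeau (1995) and Lin *et al.* (2000). For the rate itself, Chiang, Wang & Huang (2005) compared a moment estimator with a least squares estimator and found the second to have the smaller asymptotic variance. They also found that these variances are the same as for Poisson data, and attributed this to the event history being ignorable in local smoothing. Bouaziz *et al.* (2013) later obtained adaptive rates of convergence. For a single censored event time without auxiliary data, Efromovich (2001) obtained sharp minimax constants. These results leave open whether an estimator that does use the history could have a smaller variance.

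For the cumulative rate, it can. The efficiency theory of Robins & Rotnitzky (1992) applies to any fixed mean functional, and improved estimators have been studied by Strawderman (2000) and Cortese & Scheike (2022, 2026). Their efficiency depends on how well the future is predicted from the past. Baer *et al.* (2023) discuss the difficulty of making this prediction non-parametrically. For the rate function the difficulty is greater, since the prediction must be accurate on the scale of a shrinking bandwidth.

Let $X$ be the complete record of a subject on $[0,T_0]$. It is a right-continuous process with left limits in a Polish space, and it contains the counting process $N$, with $N(0)=0$, together with any covariates or markers. Write $P$ for its law and $\mathcal H_u=\sigma\{X(s):s\le u\}$ for the history. With a censoring time $Y\le T_0$, the data are $n$ independent copies of $O=(Y,X(\cdot\wedge Y))$. We make two model assumptions.

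**(A1)** $Y$ is independent of $X$, and $G(u)=\Pr(Y\ge u)$ is continuous on $[0,T_0]$ with $G(T_0)>0$.

**(A2)** $N$ has unit jumps, $E[N(T_0)^2]<\infty$, and $E[N(t)]=\int_0^t\lambda(s)\,ds$.

Regard $N$ as a random measure, and let $\nu=E[N\mid O]$ be its conditional mean measure. Then $\nu\{x\}$ is the probability, given the observed record, of an event at exactly time $x$. We call the atoms of $\nu$ beyond $Y$ *scheduled* times. Define $a(t)$ by

$$\int_B a(t)\,dt=E\Big[G(Y)^{-2}\sum_{x\in B,\ x>Y}\nu\{x\}^2\Big].\tag{1}$$

This density exists because $\nu\{x\}\le1$ and $E\nu$ has density $\lambda$. We show that the efficient variance is governed by

$$v(t)=\frac{\lambda(t)}{G(t)}-a(t),\tag{2}$$

whereas that of the least squares estimator is governed by $\lambda(t)/G(t)$.

There are three main findings under (A1) and (A2). First, (2) gives the exact local minimax risk for the smoothed rate, among all estimators and at almost every $t$. Frailty, self-excitation and markers give no first-order gain unless they produce scheduled times. Secondly, the gain can be realized without knowing $P$ if the scheduled times are sufficiently smooth functions of the history. No further condition is placed on the unscheduled events, or on the probability that a scheduled event takes place. Thirdly, for integrated risk we locate the smoothness below which the whole gain can be lost in the minimax sense.

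Section 2 introduces the estimators and section 3 states their asymptotic properties and the lower bounds. Examples are given in section 4 and a discussion in section 5. Proofs are in the appendix.

## 2. Estimation methods

Let $K$ be a kernel and $h$ a bandwidth. For a function $g$ and a measure $\sigma$, write $g_t(s)=g((t-s)/h)$ and $\sigma(g_t)=\int g_t\,d\sigma$. When the record has law $Q$, the smoothed rate is

$$\theta_Q(t)=h^{-1}E_Q[N(K_t)].$$

Put $\delta_i(s)=1(Y_i\ge s)$ and $\delta_\cdot(s)=\sum_i\delta_i(s)$. Without boundary adjustment, the least squares estimator of Chiang *et al.* (2005) is

$$\tilde\lambda(t)=\frac1h\sum_{i=1}^n\int K_t(s)\frac{\delta_i(s)}{\delta_\cdot(s)}\,dN_i(s),\qquad 0/0=0.\tag{3}$$

### 2.1. Completed records

Let $\ell=\lceil\log n\rceil$. Set aside $\lceil n/\ell\rceil$ subjects as a training sample, and call the others the estimation sample. Let $J$ be the power of two in $[\ell,2\ell)$ and let $u_j=jT_0/J$. Denote by $R_j$ the number of subjects in the estimation sample with $Y_i\ge u_j$.

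A *forecast* at $u_j$ is an $\mathcal H_{u_j}$-measurable finite measure $\varphi_j$ on $\mathbb R$. It stands in for $N_{>u_j}$, the restriction of $N$ to $(u_j,T_0]$. Take $\varphi_J=0$, and define the completed records

$$N^{(j)}=N-N_{>u_j}+\varphi_j,\qquad N^{(-1)}=0.$$

The proposed estimator is

$$\hat\lambda(t)=\frac1h\sum_{j=0}^J\ \sum_i\frac{\delta_i(u_j)}{R_j}\big(N_i^{(j)}-N_i^{(j-1)}\big)(K_t),\tag{4}$$

where $i$ runs over the estimation sample. We put $\hat\lambda=0$ if $R_J=0$.

Thus an event is counted when it is forecast, and the count is corrected later among the subjects still under observation. With zero forecasts, (4) is a partitioned estimator like that of Bang & Tsiatis (2000). In general it is an augmented estimator in the sense of Robins & Rotnitzky (1992).

### 2.2. Selection of the forecasts

Accuracy is measured with a weight measure $w$. In the *global case*, $w$ is Lebesgue measure on $\mathbb R$, and we put $\omega=h$. In the *local case*, $w$ is the unit mass at a given time, and we put $\omega=1$.

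Call $u$ dyadic if $u/T_0$ is a dyadic rational in $[0,1]$. Fix a sequence $Z_1,Z_2,\dots$ of $[0,1]$-valued functions of the record, each with a dyadic recording time, such that those recorded by a dyadic $u$ generate $\mathcal H_u$. Such a sequence always exists. If the record consists only of the event times $T_k$, one may use $(T_k\wedge u)/T_0$ and $1(T_k\le u)$.

Let $b_n=\lceil nh/(\omega\ell^7)\rceil$. A member of the finite class $\mathcal Q_j$ is formed as follows. Choose some of the variables among $Z_1,\dots,Z_\ell$ that are recorded by $u_j$. Divide their unit cube into equal subcubes, and place on each a polynomial of a common degree. There may be at most $b_n$ coefficients in all, each a multiple of $1/n$ in $[-n,n]$. Constants are allowed. The candidate forecasts are

$$\varphi=\sum_{k=1}^{\ell}\big(0\vee(p_k\wedge1)\big)\,\mathbf e_{q_k},\qquad p_k,q_k\in\mathcal Q_j,\tag{5}$$

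where $\mathbf e_x$ is the unit mass at $x$.

Let $N^\circ=N\,1\{N(T_0)\le\ell\}$. The *fitted forecast* $\hat\varphi_j$ minimizes, over (5), the average of

$$\int\big\{(N^\circ_{>u_j}-\varphi)(K_t)\big\}^2\,w(dt)\tag{6}$$

among the training subjects with $Y_i=T_0$. It is zero if there are none. Choosing an augmentation by minimizing an estimate of its variance is the idea of empirical efficiency maximization (Rubin & van der Laan, 2008).

## 3. Asymptotic properties

The following condition is assumed from now on.

**(A3)** $K$ is Lipschitz, vanishes outside $[-1,1]$ and integrates to one. The bandwidth is $h=h_0n^{-\gamma}$, with $h_0>0$ and $0<\gamma<1$.

Put $\kappa=\int K^2$, and define the normalized risk of an estimator $T$ by

$$\rho_n(T,Q)=nh\,E_Q\int\{T(t)-\theta_Q(t)\}^2\,w(dt).\tag{7}$$

The functions $\lambda$, $\lambda/G$ and $v$ are set to zero outside $[0,T_0]$. Unless one case is specified, a statement involving $w$ is asserted in the global case and, for almost every $t\in(0,T_0)$, in the local case. The exceptional null set may depend on $P$.

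### 3.1. The efficiency bound

Three lemmas precede the main theorem. For a random signed measure $\sigma$, let $\mu_\sigma(B)=E\sum_{x\in B}\sigma\{x\}^2$, and let $D_\sigma$ be the Lebesgue derivative of $\mu_\sigma$. The first lemma is related to Wiener's lemma on atoms and to the orderliness of simple point processes (see Daley & Vere-Jones, 2008, for the latter).

**Lemma 1.** *Suppose that $E[|\sigma|(\mathbb R)^2]<\infty$. For almost every $t$ and every $M$, as $h\to0$,*

$$h^{-1}E[\sigma(f_t)\sigma(g_t)]-D_\sigma(t)\int fg\to0,\tag{8}$$

*uniformly over measurable $f,g$ that are bounded by $M$ and vanish outside $[-M,M]$. For each such $g$,*

$$h^{-1}\int E[\sigma(g_t)^2]\,dt\to\mu_\sigma(\mathbb R)\int g^2.\tag{9}$$

*Proof.* See appendix.

Let $\Gamma$ be the measure on $[0,T_0)$ with $\Gamma[0,u)=1/G(u)-1$. For square integrable functions $\xi,\xi'$ of the record, put

$$V(\xi,\xi')=\operatorname{cov}(\xi,\xi')+\int E[\operatorname{cov}(\xi,\xi'\mid\mathcal H_u)]\,\Gamma(du).\tag{10}$$

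For a fixed $\xi$, $V(\xi,\xi)$ is the known efficiency bound for $E\xi$. Note that $V(\xi,\xi)\le E[\xi^2]/G(T_0)$.

**Lemma 2.** *Under (A1) and (A2), $\lambda\le v\le\lambda/G$ almost everywhere. For almost every $t$, with the same uniformity as in (8),*

$$h^{-1}V\big(N(f_t),N(g_t)\big)-v(t)\int fg\to0.\tag{11}$$

*Proof.* See appendix.

**Lemma 3.** *Assume (A1)–(A3), and let the forecasts be fixed rules with square integrable total mass. Given censoring times with $R_J>0$, the estimator (4) has mean $\theta_P(t)$ and variance*

$$\frac1{h^2}\Big[\frac{\operatorname{var}N(K_t)}{R_0}+\sum_{j<J}\Big(\frac1{R_{j+1}}-\frac1{R_j}\Big)\operatorname{var}\{(N_{>u_j}-\varphi_j)(K_t)\}\Big].\tag{12}$$

*Proof.* See appendix.

A poor forecast therefore causes no additional bias. For $0<\eta<1$, let $\mathcal U_\eta$ be the set of laws $Q\ll P$ of the record with $|dQ/dP-1|\le\eta$. The censoring law is held fixed.

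**Theorem 1.** *Suppose that (A1)–(A3) hold. With the infimum taken over all estimators,*

$$\kappa\int v\,dw\le\liminf_n\ \inf_T\sup_{Q\in\mathcal U_\eta}\rho_n(T,Q)\le\limsup_n\ \inf_T\sup_{Q\in\mathcal U_\eta}\rho_n(T,Q)\le(1+\eta)\,\kappa\int v\,dw.\tag{13}$$

*Proof.* See appendix.

We call an estimator *efficient* if the upper limit of its maximal risk over $\mathcal U_\eta$ tends to $\kappa\int v\,dw$ as $\eta\downarrow0$.

**Corollary 1.** *Under (A1)–(A3), $\rho_n(\tilde\lambda,P)\to\kappa\int(\lambda/G)\,dw$, and $\tilde\lambda$ is efficient if and only if $\int a\,dw=0$. In particular, it is efficient globally if and only if, almost surely, $\nu$ has no atom beyond $Y$. This holds whenever $N$ has a continuous compensator, for example an intensity, in some filtration containing $(\mathcal H_u)$.*

*Proof.* See appendix.

The quantity $v(t)$ also governs the estimation of $\lambda(t)$ itself. Following Sacks & Ylvisaker (1981), fix $L>0$ and let $\mathcal S_\eta$ consist of those $Q\in\mathcal U_\eta$ whose rate has the form $\lambda_Q=\lambda+f$, where

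$$|f(s)-f(t)-f'(t)(s-t)|\le L(s-t)^2\quad\text{for all }s\in[0,T_0].$$

Say that $t$ *admits isolated events* if, on some open interval $W_0\ni t$, the measure $E[N(ds);N(W_0)=1]$ has a density bounded away from zero.

**Theorem 2.** *Suppose that (A1) and (A2) hold and that $\lambda$ is bounded. For almost every $t$ that admits isolated events, the lower and upper limits of*

$$n^{4/5}\inf_T\sup_{Q\in\mathcal S_\eta}E_Q\{T-\lambda_Q(t)\}^2$$

*lie between $0.8\,C^*$ and $(1+\eta)C^*$, where $C^*=\tfrac15L^{2/5}\{15v(t)/4\}^{4/5}$.*

*Proof.* See appendix.

### 3.2. Attaining the bound without a model

The upper bound in theorem 1 uses forecasts computed from $P$. For the fitted forecasts we use the following condition, in which $\nu_u=E[N\mid\mathcal H_u]$ and $\vartheta>0$.

**(A4$_\vartheta$)** For each dyadic $u$ there are countably many variables $\tau_k$ that almost surely include all atoms of $\nu_u$ in $(u,T_0]$. Each $\tau_k$ is a function of $d_k$ of the variables $Z_l$ recorded by $u$. This function is Hölder of order $\beta_k$ on $[0,1]^{d_k}$, with $\beta_k>\vartheta d_k$.

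The functions, their arguments and their orders are all unknown to the estimator. Which of the $\tau_k$ are atoms, and with what masses, may depend on the history in any measurable way. Schedules pieced together from countably many infinitely differentiable functions satisfy the condition for every $\vartheta$.

**Theorem 3.** *Suppose that (A1)–(A3) hold, and let $\hat\lambda$ use the fitted forecasts.*

*(i) Without further conditions,*

$$\limsup_n\sup_{Q\in\mathcal U_\eta}\rho_n(\hat\lambda,Q)\le(1+\eta)\,\kappa\int\frac\lambda G\,dw.\tag{14}$$

*(ii) Assume also (A4$_\vartheta$), with $\vartheta=\gamma$ in the global case and $\vartheta=\gamma/(1-\gamma)$ in the local case. Then (14) holds with $v$ in place of $\lambda/G$, so that $\hat\lambda$ is efficient. In the local case, under $P$ and for almost every $t$,*

$$\sqrt{nh}\,\{\hat\lambda(t)-\theta_P(t)\}\xrightarrow{d}\mathcal N(0,\kappa v(t)).\tag{15}$$

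*Proof.* See appendix.

To examine the sharpness of the global condition, take $T_0=3$ and let $G$ equal a constant $\pi\in(0,1)$ on $[1,3]$. Let $\mathcal P(\beta,d)$ be the class of the following laws. A vector $Z=(Z_1,\dots,Z_d)\in[0,1]^d$ is recorded at time zero. One event occurs, at the time $\tau(Z)\in[1,2]$. The function $\tau$ has Hölder norm of order $\beta$ at most $L_0$, and the rate function exists and is at most 2. Here $L_0$ is a sufficiently large constant depending on $\beta$ and $d$. Every law in this class has $\int v=1$ and $\int\lambda/G=1/\pi$.

**Theorem 4.** *In this setting, under (A1) and (A3) and in the global case,*

$$\lim_n\ \inf_T\sup_{Q\in\mathcal P(\beta,d)}\rho_n(T,Q)=\begin{cases}\kappa,&\beta>\gamma d,\\ \kappa/\pi,&\beta<\gamma d.\end{cases}\tag{16}$$

*The estimator with fitted forecasts attains both values.*

*Proof.* See appendix.

For the bandwidth $h\asymp n^{-1/5}$ of Chiang *et al.* (2005), the full gain is thus available in this class when $d<5\beta$. When $d>5\beta$, none of it is available uniformly.

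## 4. Examples

*Case 1: no scheduled times.* Poisson processes with a random intensity, Hawkes processes and renewal processes with a gap density all have intensities. Under (A1) and (A2), the least squares estimator is efficient for each of them. This includes both frailty models simulated by Chiang *et al.* (2005).

An intensity is not necessary. Let the events be the first passages of a continuously monitored Brownian motion through the positive integers. They occur at predictable times, so no intensity exists in the observed filtration. Given the past, however, each future passage time has a continuous law. Hence $a=0$.

*Case 2: planned returns.* Let spontaneous events form a Poisson process. Suppose that every event is followed exactly $\Delta$ time units later by another, independently with probability $p$. An event at $x\in(Y-\Delta,Y]$ gives $\nu\{x+k\Delta\}=p^k$. By (1),

$$a(t)=\sum_{1\le k\le t/\Delta}p^{2k}\lambda(t-k\Delta)\Big\{\frac1{G(t-(k-1)\Delta)}-\frac1{G(t-k\Delta)}\Big\}.$$

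If $p=1$ and spontaneous events occur only before $\Delta$, then $v(t)=\lambda(t)/G(t\bmod\Delta)$. The efficiency of the least squares estimator is then $G(t)/G(t\bmod\Delta)$, which can be arbitrarily small.

*Case 3: moment densities do not decide the question.* Let $k\ge2$ and $T_0=k+1$. Let the events occur at $j-1+U_j$ for $j=1,\dots,k+1$, where $U_1,\dots,U_k$ are independent and uniform on $(0,1)$ and $U_{k+1}=U_1+\dots+U_k\bmod1$. Any $k$ of the $U_j$ are independent. Thus $\lambda=1$, and the factorial moment densities up to order $k$ are those of the process with $k+1$ independent phases, for which $a=0$. Here, however, the last event is scheduled as soon as the $k$th occurs, and

$$v(t)=\int_{k-1}^k\frac{du}{G(u)},\qquad k<t<k+1.$$

This is less than $1/G(t)$ when $G$ is strictly decreasing. With $k=3$, the example shows that a smooth rate and a bounded third-order moment density, as assumed by Chiang *et al.* (2005), do not make the history ignorable for efficiency.

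The schedules in cases 2 and 3 are piecewise linear, so theorem 3(ii) applies for every $\gamma$.

## 5. Discussion

Under (A1) and (A2), the history matters to first order only through the event times that it fixes exactly in advance. This differs from the cumulative rate, for which ordinary correlation between past and future already gives a gain. For processes with an intensity, the least squares estimator cannot be improved to first order, however rich the recorded history.

The results have some limitations. The gain relies on the independence in (A1), which is stronger than the conditional mean assumption stated by Chiang *et al.* (2005). The lower bound remains valid in their larger model. The minimization in (6) is over a finite but very large class, and no efficient algorithm is claimed. The boundary case $\beta=\gamma d$ is not settled, and the stronger condition used in the local case of theorem 3 is not shown to be necessary.

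## Appendix

Throughout, $C$ denotes a constant that may change from line to line.

### Proof of lemma 1

Write $\sigma(f_t)\sigma(g_t)$ as an integral with respect to $\sigma\otimes\sigma$, and let $W=[t-Mh,t+Mh]$. The diagonal contributes $\int f_tg_t\,d\mu_\sigma$ to the expectation. By the differentiation theorem, for almost every $t$ the measure $\mu_\sigma(ds)-D_\sigma(t)\,ds$ has total variation $o(h)$ on $W$. This gives the main term of (8), uniformly in $f$ and $g$.

For the off-diagonal part, define

$$\mu_k(B)=E\big[(|\sigma|\otimes|\sigma|)\{(x,y):x\in B,\ 0<|x-y|\le1/k\}\big].$$

These measures decrease, and their total masses tend to zero by dominated convergence. Their derivatives therefore decrease to zero almost everywhere. Once $2Mh\le1/k$, the off-diagonal part is at most $M^2\mu_k(W)$ in absolute value. Letting $h\to0$ and then $k\to\infty$ shows that it is $o(h)$.

For (9), note that $h^{-1}\int g_t(x)g_t(y)\,dt$ is bounded. It equals $\int g^2$ if $x=y$, and is eventually zero if $x\ne y$. Dominated convergence completes the proof. ∎

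### Proof of lemma 2

On $[0,T_0)$ we have $\Pr(Y\in du)=G(u)^2\Gamma(du)$. By (A1), the integral in (10) for $\xi=N(f_t)$ and $\xi'=N(g_t)$ therefore equals $E[\sigma(f_t)\sigma(g_t)]$, where $\sigma=(N-\nu)/G(Y)$.

This measure vanishes on $[0,Y]$. Also $N\{x\}^2=N\{x\}$, and for any $O$-measurable set $B$,

$$E\Big[\int_B\nu\{x\}\,N(dx)\Bigm|O\Big]=\sum_{x\in B}\nu\{x\}^2.$$

Expanding $(N\{x\}-\nu\{x\})^2$ gives

$$\mu_\sigma(B)=E\Big[\frac{N(B\cap(Y,T_0])}{G(Y)^2}\Big]-\int_Ba=\int_B\Big\{\lambda\Big(\frac1G-1\Big)-a\Big\}=\int_B(v-\lambda).$$

Hence $v\ge\lambda$, and $v\le\lambda/G$ is clear from (2). Further, $D_N=\lambda$, and $E[N(f_t)]=O(h)$ uniformly in $f$ at Lebesgue points of $\lambda$. Applying lemma 1 to $N$ and to $\sigma$ proves (11). ∎

We record three further consequences of lemma 1. First, for $W=[t-Mh,t+Mh]$ and almost every $t$,

$$E[N(W)^2;N(W)\ge2]\le2E[N(W)\{N(W)-1\}]=o(h).\tag{17}$$

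Secondly, applying the lemma to $N1\{N(T_0)>k\}$ and letting $k\to\infty$ gives

$$\int E\big[\{(N-N^\circ)(|K_t|)\}^2\big]\,dw=o(h).\tag{18}$$

Thirdly, the function $c_t(u)=E[\operatorname{var}\{N(K_t)\mid\mathcal H_u\}]$ is non-increasing. Consider a partition of $[0,T_0)$ into intervals $[u,u')$, and let $\bar\Delta$ be the largest value of $\Gamma[u,u')$. Then

$$\operatorname{var}N(K_t)+\sum c_t(u)\,\Gamma[u,u')\le V\big(N(K_t),N(K_t)\big)+\bar\Delta\,E[N(K_t)^2].\tag{19}$$

The expansion used in the proof of lemma 2 shows that $\mu_{N-\nu_u}$ has a density $r_u\le\lambda$. Dividing (19) by $\kappa h$ and letting $h\to0$, we obtain for a fixed partition

$$\lambda+\sum r_u\,\Gamma[u,u')\le v+\bar\Delta\lambda\quad\text{almost everywhere}.\tag{20}$$

### Proof of lemma 3

Put $c_{ij}=\delta_i(u_j)/R_j$ and $e_{ij}=(N_i-N_i^{(j)})(K_t)$. Summation by parts gives

$$h\hat\lambda(t)=\sum_ic_{i0}N_i(K_t)+\sum_{j<J}\sum_i(c_{i,j+1}-c_{ij})e_{ij}.$$

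The records are independent and identically distributed given the censoring times, and $\sum_ic_{ij}=1$. This gives the mean.

Moreover, $\sum_ic_{ij}c_{ik}=1/R_{j\wedge k}$. Hence the vectors $c_{\cdot0},\ c_{\cdot1}-c_{\cdot0},\ \dots,\ c_{\cdot J}-c_{\cdot,J-1}$ are orthogonal, with squared lengths $1/R_0$ and $1/R_{j+1}-1/R_j$. All cross-covariances vanish, and (12) follows. ∎

Define $\Delta_j=\Gamma[u_j,u_{j+1})$ and

$$\mathcal L_j(\varphi)=\int E_Q\big[\{(N_{>u_j}-\varphi)(K_t)\}^2\big]\,dw.$$

The $R_j$ are binomial, with success probabilities at least $G(T_0)$. Hence $E[|R_0/R_j-1/G(u_j)|;R_j>0]\le Cn^{-1/2}$, and $\Pr(R_J=0)$ is exponentially small. As $R_0/n\to1$, lemma 3 gives, uniformly in $Q$,

$$\rho_n(\hat\lambda,Q)\le\frac{1+o(1)}h\Big[\int E_Q[N(K_t)^2]\,dw+\sum_{j<J}(\Delta_j+Cn^{-1/2})\,E\mathcal L_j(\varphi_j)\Big].\tag{21}$$

The last expectation is over the training sample. If $E\mathcal L_j(\varphi_j)=O(h)$ uniformly in $j$, the terms in $n^{-1/2}$ are negligible, because $J=O(\log n)$.

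### Proof of theorem 1

*Upper bound.* Let $\varphi_j$ be the restriction of $\nu_{u_j}$ to $(u_j,T_0]$, computed under $P$. For $Q\in\mathcal U_\eta$, we have $\mathcal L_j(\varphi_j)\le(1+\eta)\int c_t(u_j)\,dw$. Lemma 1, applied to the non-random measure $\lambda(s)\,ds$, gives $\int\{E N(|K_t|)\}^2dw=o(h)$. Also

$$h^{-1}\int V\big(N(K_t),N(K_t)\big)\,dw\to\kappa\int v\,dw.$$

This is (11) in the local case, and it follows from (9) and the proof of lemma 2 in the global case. Since $\max_j\Delta_j\to0$, the bound follows from (19) and (21).

*Scores.* We use the standard inverse of the information operator under censoring, and verify the properties needed. For a bounded function $\xi$ of the record, let $M_u=E[\xi\mid\mathcal H_u]$. A version of $E[\xi\mid O]$ supplies a jointly measurable choice for $\Gamma$-almost every $u$, and $M_{T_0}=\xi$. Define

$$S\xi=\xi-E\xi+\int(\xi-M_u)\,\Gamma(du).$$

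Then $S$ is linear, $E[S\xi]=0$, $|S\xi|\le2\|\xi\|_\infty/G(T_0)$ and $E[\xi'S\xi]=V(\xi',\xi)$. Conditioning on $O$ gives

$$E[S\xi\mid O]=\frac{M_Y}{G(Y)}-\int_0^YM_u\,\Gamma(du)-E\xi.$$

Average the right-hand side over $Y$ with $X$ fixed. The first term gives $\xi+\int M_uG(u)\Gamma(du)$, and the second gives $-\int M_uG(u)\Gamma(du)$. The average is thus $\xi-E\xi$. Consequently,

$$E\big[E[S\xi\mid O]^2\big]=E\big[S\xi\;E[S\xi\mid O]\big]=E[(\xi-E\xi)S\xi]=V(\xi,\xi).\tag{22}$$

*Lower bound.* Divide $[0,T_0]$ into intervals $I_l$ of length $h/\ell$, the last possibly shorter, and pick $x_l\in I_l$. For a vector $z$, put $\xi_z=\sum_lz_lN^\circ(I_l)$.

If all $|z_l|\le\ell^{-2}$, then $|S\xi_z|\le C/\ell$. Hence $dQ_z=(1+S\xi_z)\,dP$ defines a member of $\mathcal U_\eta$ for large $n$. The corresponding likelihood ratio of $O$ is $1+E[S\xi_z\mid O]$. Give the variables $\ell^2z_l$ independent priors with a fixed smooth density that is supported on $[-1,1]$ and has finite Fisher information.

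For a given $t$, consider the direction $c=(K_t(x_l))_l$, which has $|c|^2=O(\ell)$. By (18) and the Lipschitz property of $K$,

$$E[\{\xi_c-N(K_t)\}^2]=o(h)$$

for almost every $t$. Lemma 2 and (22) now give the following in direction $c$, uniformly in $z$.

- The derivative of $\theta_{Q_z}(t)$ is $h^{-1}V(N(K_t),\xi_c)=\kappa v(t)+o(1)$.
- The Fisher information of the sample is $(1+o(1))\,nV(\xi_c,\xi_c)=nh\{\kappa v(t)+o(1)\}$.
- The Fisher information of the prior is $O(\ell^5)=o(nh)$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk from below by the squared derivative divided by the sum of the two informations. Hence $nh$ times the Bayes risk at $t$ has lower limit at least $\kappa v(t)$. This proves the local bound. The prior does not depend on $t$, so Fatou's lemma gives the global bound. ∎

### Proof of corollary 1

Condition on the censoring times, and put $R=\delta_\cdot(T_0)$. The event $R=0$ has exponentially small probability and contributes $o(1)$ to the risk. If $R>0$, the estimator (3) is unbiased. The diagonal part of its variance is

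$$h^{-2}\int K_t(s)^2\frac{\lambda_Q(s)}{\delta_\cdot(s)}\,ds.$$

The rest is at most

$$\frac n{R^2h^2}\Big[E_Q\iint_{x\ne y}|K_t(x)K_t(y)|\,dN(x)\,dN(y)+\{E_QN(|K_t|)\}^2\Big]$$

in absolute value. By the proof of lemma 1, the $w$-integral of the bracket is $o(h)$, uniformly over $\mathcal U_\eta$. Also $E[(n/R)^2;R>0]$ is bounded, and $E[n/\delta_\cdot(s);R>0]\to1/G(s)$ uniformly in $s$.

The risk at $P$ therefore has the stated limit. The maximal risk over $\mathcal U_\eta$ is asymptotically at most $1+\eta$ times that limit. Comparison with (13) and (1) gives both equivalences.

Finally, the atoms of $\nu_u$ beyond $u$ can be listed as $\mathcal H_u$-measurable times $\tau>u$. Each is a predictable stopping time. If the compensator is continuous, then $E[\nu_u\{\tau\}]=E[N\{\tau\}]=0$. By (A1), $\nu$ has no atom beyond $Y$. ∎

### Proof of theorem 2

Take $h^5=15v(t)/(4nL^2)$, so that $L^2h^4/5=C^*n^{-4/5}$.

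*Upper bound.* Use the estimator from the proof of theorem 1 with $K(x)=\frac34(1-x^2)_+$, and add the constant $\lambda(t)-\theta_P(t)$. Apart from a negligible term, its bias is at most $Lh^2/5$. Its variance is asymptotically at most

$$(1+\eta)\frac{3v(t)}{5nh}=(1+\eta)\frac{4L^2h^4}{25}.$$

Adding the squared bias gives the bound.

*Lower bound.* Let $g(x)=(1-x^2)_+$ and $W=[t-Mh,t+Mh]$, with $M\ge1$ to be chosen. Put

$$S_0=v(t)^{-1}S\big(N(g_t)1\{N(W)\le1\}\big).$$

This is bounded by a constant $C_0$ that does not depend on $M$. We modify it so that the rate is perturbed by exactly a multiple of $g_t$ on $W$.

On $W$, let $\lambda_1$ and $\lambda_2$ be the densities of $E[N(ds);N(W)=1]$ and $E[S_0N(ds);N(W)=1]$. Then $|\lambda_2|\le C_0\lambda_1$, and $\lambda_1\ge c>0$ once $W\subset W_0$. By (11) and (17), $\int_W f_t(\lambda_2-g_t)\,ds=o(h)$ uniformly over $|f|\le1$. Hence $\int_W|\lambda_2-g_t|=o(h)$.

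Put $\psi=1_W(g_t-\lambda_2)/\lambda_1$, so that $|\psi|\le C_0+1/c$. Define

$$S_1=\begin{cases}S_0-c_n,&N(W)=0,\\ S_0+N(\psi),&N(W)=1,\\ 0,&N(W)\ge2,\end{cases}$$

where $c_n$ makes $E[S_1]=0$. Then $c_n=o(h)$ and $E[(S_1-S_0)^2]=o(h)$. By (22) and lemma 2,

$$E\big[E[S_1\mid O]^2\big]=\frac{16h}{15v(t)}+o(h).$$

For $|z|\le1$, let $dQ_z=(1+zLh^2S_1)\,dP$. On $W$, the rate under $Q_z$ is exactly $\lambda+zLh^2g_t$. Outside $W$, it differs from $\lambda$ by at most $CLh^2$, where $C$ does not depend on $M$. If $M^2\ge C+1$, then $Q_z\in\mathcal S_\eta$ for large $n$.

The likelihood ratio of the sample is $\prod_i\{1+zLh^2E[S_1\mid O_i]\}$. Its factors tend uniformly to one, so the family is locally asymptotically normal, with information $16nL^2h^5/\{15v(t)\}=4$. By the asymptotic minimax theorem (Le Cam & Yang, 2000), the minimax risk for $z$ is asymptotically at least that for one observation from $\mathcal N(z,1/4)$ with $|z|\le1$.

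In that experiment the minimax linear risk is $1/5$. The minimax risk for a bounded normal mean is at least $0.8$ times the linear one (Donoho *et al.*, 1990). Since $\lambda_{Q_z}(t)=\lambda(t)+zLh^2$, the result follows. ∎

### Proof of theorem 3

*Step 1: the fitted forecasts.* The quantity (6) lies in $[0,C\ell^2\omega]$, and the logarithm of the number of candidates is at most $Cb_n\ell^2$. Except with probability $e^{-cn/\ell}$, at least $G(T_0)n/(2\ell)$ training subjects are uncensored. Their records are independent with law $Q$.

Let $\mathcal L_j^\circ$ be the expectation of (6). Bernstein's inequality and a union bound show that, with probability at least $1-n^{-2}$, the training average for every candidate differs from $\mathcal L_j^\circ$ by at most

$$\mathcal L_j^\circ/\ell+C\omega b_n\ell^6/n=\mathcal L_j^\circ/\ell+O(h/\ell).$$

The exceptional event contributes $o(h)$ to the expected loss. The zero forecast is a candidate and has loss $O(h)$. Using (18) to remove the truncation, we obtain

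$$E\mathcal L_j(\hat\varphi_j)\le\min_\varphi\mathcal L_j(\varphi)+o(h),\tag{23}$$

uniformly in $j$ and $Q\in\mathcal U_\eta$, where the minimum is over (5).

*Step 2: proof of (i).* Write $\langle\sigma\rangle=\mu_\sigma(\mathbb R)$ in the global case and $\langle\sigma\rangle=D_\sigma(t)$ in the local case. Fix a dyadic partition into intervals $[u,u')$. For large $n$, the points $u_j$ refine it. If $u\le u_j<u'$, lemma 1 applied with $|K|$ gives

$$\mathcal L_j(0)\le(1+\eta)\kappa h\langle N_{>u}\rangle+o(h).$$

By (21) and (23), the left-hand side of (14) is at most $(1+\eta)\kappa\int(\lambda/G+\bar\Delta\lambda)\,dw$. Refining the partition proves (i).

*Step 3: approximation of the schedule.* For one interval $[u,u')$, let $\alpha$ be the atomic part of $\nu_u$ on $(u',T_0]$. By (A4$_\vartheta$), $\alpha=\sum_k\alpha_k\mathbf e_{\tau_k}$, where a repeated time is assigned to its first index. The $\alpha_k\in[0,1]$ are $\mathcal H_u$-measurable, and their sum is square integrable.

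Polynomials in the variables recorded by $u$ are dense in $L^2(\mathcal H_u)$. Hence there is a sequence of finite sums $\psi=\sum_{k\le m}p_k\mathbf e_{\tau_k}$, with each $p_k$ a polynomial truncated to $[0,1]$, along which $E[|\psi-\alpha|(\mathbb R)^2]\to0$. Put

$$\sigma_\psi=(N_{>u}-N_{>u'})+|N_{>u'}-\psi|.$$

By the Cauchy–Schwarz inequality, $\mu_{\sigma_\psi}$ converges in total variation to the measure with density $\lambda1_{(u,u']}+r_u1_{(u',T_0]}$. Along a subsequence, $D_{\sigma_\psi}$ also converges almost everywhere. In both cases, therefore,

$$\langle\sigma_\psi\rangle\to\int\big(\lambda1_{(u,u']}+r_u1_{(u',T_0]}\big)\,dw.\tag{24}$$

Fix one $\psi$ and let $u\le u_j<u'$. Piecewise Taylor approximation, followed by rounding of the coefficients, gives $q_k\in\mathcal Q_j$ with

$$|q_k-\tau_k|\le C(b_n^{-\beta_k/d_k}+n^{-1})=o(h).$$

Here we used $\beta_k>\vartheta d_k$, together with $b_n=n^{1-o(1)}$ in the global case and $b_n=n^{1-\gamma-o(1)}$ in the local case. Rounding the coefficients of the $p_k$ as well, we get for large $n$ a candidate $\varphi$ with

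$$|(\varphi-\psi)(K_t)|\le o(1)\sum_{k\le m}1(|\tau_k-t|\le2h).$$

The expected square of this has $w$-integral $o(h)$. In the local case, this holds at every $t$ where the laws of the $\tau_k$ have finite derivatives. Since $|N_{>u_j}-\psi|\le\sigma_\psi$, lemma 1 gives

$$\min_\varphi\mathcal L_j(\varphi)\le(1+\eta)\kappa h\langle\sigma_\psi\rangle+o(h),$$

uniformly over these $j$ and over $\mathcal U_\eta$.

Insert this in (21) and (23). Let $n\to\infty$, and then apply (24) and (20). The upper limit of the maximal risk is at most $(1+\eta)\kappa\int(v+2\bar\Delta\lambda)\,dw$. Refining the partition proves the risk bound in (ii). Only countably many null sets have been excluded.

*Step 4: normality.* Let $\xi=N^\circ(K_t)$ and $U_n=(nh)^{-1}\sum_{i=1}^nE[S\xi\mid O_i]$. By (22), (18) and lemma 2, $nh\,E[U_n^2]\to\kappa v(t)$.

Lemma 3 gives $E_Q[\hat\lambda(t)]=\theta_Q(t)\Pr(R_J>0)$. Differentiate this identity at $z=0$ along $dQ=(1+zS\xi)\,dP$. Both sides are polynomials in $z$, and we obtain

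$$nh\,E[\hat\lambda(t)U_n]=h^{-1}V(N(K_t),\xi)\Pr(R_J>0)\to\kappa v(t).$$

By step 3, $\limsup_n nh\,E\{\hat\lambda(t)-\theta_P(t)\}^2\le\kappa v(t)$. Expanding the square shows that

$$nh\,E\{\hat\lambda(t)-\theta_P(t)-U_n\}^2\to0.$$

The summands of $\sqrt{nh}\,U_n$ are independent, centred and bounded by $C\ell/\sqrt{nh}\to0$. Lindeberg's theorem gives (15). ∎

### Proof of theorem 4

*Upper bounds.* Here $N=N^\circ$, so (21) and (23) hold uniformly over $\mathcal P(\beta,d)$. We have $\int N(K_t)^2dt=\kappa h$, $\mathcal L_j(0)\le\kappa h$ and $\sum_j\Delta_j=1/\pi-1$. This gives the bound $\kappa/\pi$.

If $\beta>\gamma d$, some $q\in\mathcal Q_0$ approximates $\tau$ within $o(h)$, uniformly over the class. Then $\mathcal L_j(\mathbf e_q)=o(h)$ for $u_j<1$, while $\Delta_j=0$ for $u_j\ge1$. This gives the bound $\kappa$.

*Lower bound for $\beta>\gamma d$.* Apply theorem 1 with $Z$ uniform and $\tau(z)=1+z_1$. For this law, $\mathcal U_\eta\subset\mathcal P(\beta,d)$.

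*Lower bound for $\beta<\gamma d$.* We randomize the schedule on more cells than the sample can visit, in the spirit of Robins & Ritov (1997). Choose $\varepsilon>0$ with $(1+\varepsilon)\beta/d<\gamma$ and $\gamma+2\varepsilon<1$. Choose powers of two

$$m\asymp n^{(1+\varepsilon)/d},\qquad B\asymp m^\beta,\qquad H\asymp n^{\gamma+\varepsilon},$$

and put $M=m^d$ and $\alpha=n^\varepsilon$. Then $B\ll1/h\ll H$ and $\alpha H\ll n\ll M$.

Divide $[1,2)$ into $B$ equal blocks, and further into $H$ equal bins. Divide $[0,1]^d$ into $M$ equal cubes with centres $z^c$. The affine function

$$\tau_0(z)=1+\sum_{k=1}^dm^{1-k}\Big(z_k-\frac1{2m}\Big)$$

maps these centres one-to-one onto $1+\{0,1,\dots,M-1\}/M$. It thus assigns $M/B$ cubes to each block.

Independently for each block $b$, draw a distribution $q_b$ on its bins from the Dirichlet law with all parameters equal to $\alpha$. For each cube $c$ assigned to the block, draw a bin independently from $q_b$, and call its left endpoint $y_c$.

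Let $\chi$ be a smooth function supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. With $\zeta=\min\{1/H,1/(4m)\}$, put

$$\tau(z)=\tau_0(z)+\sum_c\chi\big(m(z-z^c)\big)\Big[y_c-\tau_0(z^c)+\Big(\frac1{H\zeta}-1\Big)(z_1-z_1^c)\Big].$$

Each bracket is an affine function of $m(z-z^c)$ with coefficients $O(1/B)$. The Hölder norm of $\tau$ is therefore $O(1+m^\beta/B)$, which is at most $L_0$.

Let $Z=z^c+(\zeta U,0,\dots,0)$, with $c$ uniform over the cubes and $U$ independent and uniform on $(0,1)$. Then $\tau(Z)=y_c+U/H$. The rate on a bin is $H/M$ times the number of cubes that chose it. By gamma and binomial tail bounds, the rate exceeds 2 somewhere with prior probability at most $\exp(-n^{\varepsilon'})$, for some $\varepsilon'>0$ and all large $n$. This event can be neglected, because every target has $\|\theta\|_2^2\le\kappa/h$ and estimators may be projected onto that ball. It remains to bound the Bayes risk.

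Let $k_y\in L^2(\mathbb R)$ be the kernel-smoothed uniform density on the bin starting at $y$, so that $\theta=M^{-1}\sum_ck_{y_c}$. For an $L^2$-valued variable, variance means the expected squared distance from the mean. Since $Hh\to\infty$, we have $\|k_y\|_2^2=(1+o(1))\kappa/h$. The average of $k_y$ over a block has squared norm $O(B)=o(1/h)$. Hence, for $y$ uniform over the bins of a block, $k_y$ has variance $V_0=(1+o(1))\kappa/h$.

Reveal all the pairs $(Y_i,Z_i)$, whose law does not depend on the schedule. Reveal also $y_c$ for every cube containing an uncensored subject. This information determines the data. Let $o_b$ be the number of revealed cubes in block $b$, so that $E[o_b]\le n\pi/B$. The $q_b$ have independent Dirichlet posteriors with total parameters $A+o_b$, where $A=\alpha H/B$.

If $q$ is Dirichlet with total parameter $A'$, then

$$\operatorname{var}\Big(\sum_yq(y)k_y\Big)=\frac{E[\operatorname{var}_q(k_y)]}{A'}.$$

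Under the prior, $E[\operatorname{var}_{q_b}(k_y)]=V_0A/(A+1)$. The posterior variance of $\theta$ is at least that of its conditional mean given the $q_b$ and the revealed information. The Bayes risk is therefore at least

$$\frac{A\,V_0}{A+1}\sum_bE\Big[\frac{(M/B-o_b)^2}{M^2(A+o_b)}\Big].$$

The expression in the expectation is convex and decreasing in $o_b\in[0,M/B]$. By Jensen's inequality, the Bayes risk is at least

$$(1+o(1))\frac{\kappa}{h(\alpha H+n\pi)}=(1+o(1))\frac{\kappa}{\pi nh}.$$

This completes the proof of (16). ∎
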